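\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[comma]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ts}{^{\mathsf T}}

\title{A Short Proof of the Ornstein--Uhlenbeck Limit for Black-box
Optimization with Simultaneous Statistical Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a system can be observed only through noisy outputs, one often wants both
a good decision and a confidence interval for the best attainable performance.
\citet{lian2025} obtain the two from a single run by exponentially smoothing
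the outputs of a stochastic search. Their main theorem states that the
normalized error of this estimator has an Ornstein--Uhlenbeck limit. As
printed, the theorem is false, and we prove it with two amendments: the
starting time grows as the step size shrinks, and the squared noise is
uniformly integrable. Counterexamples show that neither amendment can be
omitted. The proof is short. An exponential rescaling turns the whole history
of the accumulated noise into one martingale, and one application of the
martingale invariance principle gives the limit. We also prove consistency of
the variance estimator and, for the usual polynomial step sizes, find the
exact order of the starting time required.
\end{abstract}

\section{Introduction}\label{sec.intro}

A black-box system returns a noisy output for each input and reveals nothing
else. Whoever tunes it has two questions: which input is best, and how well
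does the system perform there? When observations are costly or arrive in a
stream, the same data should answer both. We consider outputs of the form
\begin{equation}\label{eq.model}
Y(\theta)=\mu(\theta)+\sigma(\theta)\epsilon_\theta ,
\end{equation}
where $\epsilon_\theta$ has mean $0$, variance $1$, and a law that may depend
on $\theta$. The goals are to locate the minimizer $\theta^*$ of $\mu$ over a
compact convex set $\Theta\subset\mathbb R^p$ and to give a confidence
interval (CI) for $\mu^*=\mu(\theta^*)$.

The first goal is met by the stochastic approximation (SA) scheme of
\citet{kiefer1952} and its simultaneous perturbation version
\citep[SPSA,][]{spall1992}. For the second, \citet{mokkadem2007} add a
companion recursion that estimates the optimal value. \citet{wu2022} observe
that the plain average of the search outputs can be too biased for inference,
and they reduce the bias with a four-point design. \citet{lian2025} keep two
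points and smooth the outputs with a constant step size $\gamma$. Their
Theorem~1 asserts that the error, divided by $\sqrt\gamma$ and observed from
some time $t>0$ onward, converges to an Ornstein--Uhlenbeck (OU) process as
$\gamma\searrow0$.

Such limits have a long history in constant step size SA
\citep{kushner1981,kushner1984,kushner2003}, where the process is commonly
observed from a time $t_\gamma\to\infty$. The usual proof bounds the
normalized iterates, establishes tightness of the paths, and identifies the
limit points. Functional limit theorems for two-time-scale SA are obtained in
the same way \citep{faizal2023,han2024}, and \citet{lian2025} follow this plan.

In this paper we work from the explicit solution of the recursion.
\citet{doob1942} represented the stationary OU process as a Brownian motion
run on an exponential clock and damped exponentially. We apply his
transformation before passing to the limit. It compresses the whole past of
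the algorithm into a unit interval, so the initial law and the dynamics come
from the same Brownian motion. The ingredients are classical. Exponentially
weighted sums appear in the discounted central limit theorem (CLT) of
\citet{gerber1971} and in nearly nonstationary autoregression
\citep{chan1987}, and our treatment of the search is the elementary case of
the arguments of \citet{robbins1971} and \citet{chung1954}.

Our contributions are the following.
\begin{itemize}
\item We prove the joint functional limit of \citet{lian2025}, for all their
step size sequences and with input-dependent noise laws. The proof consists of
Appendices~\ref{app.theta} and~\ref{app.main} and uses none of their lemmas.
\item We show that their statement cannot be proved exactly as printed. A
fixed starting time fails whenever the initial estimate differs from $\mu^*$,
and every starting time can fail without a further condition on the noise.
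Our theorem makes these two amendments.
\item We recover the consistency of their variance estimator and the validity
of their CI. For the usual polynomial step sizes we determine how long the
algorithm must run before the OU limit holds.
\end{itemize}

Section~\ref{sec.algor} recalls the algorithm and splits its error into noise
and bias. Section~\ref{sec.analy} states the limit theorems.
Section~\ref{sec.compr} compares them, and their proofs, with the originals,
and Section~\ref{sec.concl} concludes. The appendices state the invariance
principle that we use and contain the proofs.

\section{Algorithm}\label{sec.algor}

\subsection{Algorithm description}

Fix a batch size $\tau$, positive sequences $\{a_k\}$ and $\{c_k\}$, a step
size $\gamma\in(0,1)$, and initial values $\theta_0\in\Theta$ and
$\mu_0,v_0\in\mathbb R$. Iteration $k$ of the algorithm of \citet{lian2025}
draws a unit vector $u_k$ and queries the system $\tau$ times at each of the
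points $\theta_k^\pm=\theta_k\pm c_ku_k$. Given the past and $u_k$, the
$2\tau$ outputs are independent and follow \eqref{eq.model}. With $y_k^\pm$
the two batch means, put
\[
g_k=\frac{y_k^+-y_k^-}{2c_k}\,u_k,\qquad \bar y_k=\frac{y_k^++y_k^-}{2}.
\]
The updates are
\begin{align*}
\theta_{k+1}&=\Pi_\Theta[\theta_k-a_kg_k],\\
\mu_{k+1}&=\mu_k+\gamma(\bar y_k-\mu_k),\\
v_{k+1}&=v_k+\tfrac1{k+1}\big[(\bar y_k-\mu_k)^2-v_k\big],
\end{align*}
where $\Pi_\Theta$ is the Euclidean projection. After $n$ iterations the
reported CI is $\mu_n\pm z\sqrt{\gamma v_n/2}$, with $z$ the appropriate
normal quantile. Neither $\theta_k$ nor $\bar y_k$ depends on $\gamma$.

\subsection{On the estimators}

Let $\F_k$ be generated by $\theta_0$, by $u_0,\dots,u_k$, and by the outputs
of iterations $0,\dots,k-1$. Write $\E_k=\E[\,\cdot\mid\F_k]$. Then
$\bar y_k=\mu^*+b_k+e_k$, where
\begin{equation}\label{eq.be}
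b_k=\frac{\mu(\theta_k^+)+\mu(\theta_k^-)}2-\mu^*,\qquad
\E_ke_k=0,\qquad
\E_ke_k^2=\frac{\sigma^2(\theta_k^+)+\sigma^2(\theta_k^-)}{4\tau}.
\end{equation}
Put $\rho=1-\gamma$ and $U_n=(\mu_n-\mu^*)/\sqrt\gamma$. The update of $\mu_k$
reads $U_{k+1}=\rho U_k+\sqrt\gamma(b_k+e_k)$, so $U_n=Z_n+D_n$ with
\begin{equation}\label{eq.ZD}
Z_n=\sqrt\gamma\sum_{k<n}\rho^{\,n-1-k}e_k,\qquad
D_n=\rho^{\,n}U_0+\sqrt\gamma\sum_{k<n}\rho^{\,n-1-k}b_k .
\end{equation}
The noise term $Z_n$ produces the OU limit, because $\rho^{-n}Z_n$ is a
martingale. The bias term $D_n$ is the smoothed bias magnified by
$\gamma^{-1/2}$, and it is the reason for a late start.

\section{Convergence Analysis}\label{sec.analy}

The query points may leave $\Theta$. As is implicit in \citet{lian2025}, the
model and the conditions on it are therefore understood on a compact convex set
$\Theta^+$ that contains $\theta\pm c_ku$ for all $\theta\in\Theta$, all $k$,
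and all unit vectors $u$.

\medskip\noindent{\bf Assumptions:}
\begin{enumerate}[label={\bf A\arabic*},itemsep=0pt]
\item $\mu$ is $C^3$ and strongly convex, with minimizer $\theta^*$ in the
interior of $\Theta$; $\sigma$ is non-negative and $C^2$.
\item Each $u_k$ is uniform on the unit sphere and independent of the past.
\item $\sum a_k=\infty$, $\sum a_k^2<\infty$, $c_k\to0$,
$\sum a_kc_k^2<\infty$, and $\sum a_k^2/c_k^2<\infty$.
\item The family $\{\epsilon_\theta^2:\theta\in\Theta^+\}$ is uniformly
integrable.
\end{enumerate}

\begin{remark}
A1--A3 are the assumptions of \citet{lian2025}. From the smoothness in A1 we
need only that $\sigma$ is continuous and that $\nabla\mu$ has a Lipschitz
constant $L$. We write $\lambda>0$ for the modulus of strong convexity. A4 is
the added assumption. It is automatic when the law of $\epsilon_\theta$ does
not depend on $\theta$. It is also weaker than the bound
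$\sup_\theta\E|\epsilon_\theta|^{2+d}<\infty$, $d>0$, which \citet{wu2022}
assume and which \citet{lian2025} introduce later as their condition (C).
\end{remark}

Throughout, $\varsigma=\sigma(\theta^*)/\sqrt{2\tau}$. The next proposition is
all that Theorems~\ref{thm.main} and~\ref{thm.var} need from the search. It is
proved in Appendix~\ref{app.theta}.

\begin{proposition}\label{prop.theta}
Suppose A1--A3 hold. Then $\E\|\theta_k-\theta^*\|^2\to0$, the variables $b_k$
are non-negative and uniformly bounded, and
\[
\E b_k\to0,\qquad \E\big|\E_ke_k^2-\varsigma^2\big|\to0 .
\]
If A4 also holds, then $\{e_k^2\}$ is uniformly integrable.
\end{proposition}

\subsection{Weak convergence of the performance estimator}

Let $m(t)=\lfloor t/\gamma\rfloor$ for $t\ge0$, and $m(t)=0$ for
$-\infty\le t<0$. Define
\[
U^\gamma(t)=U_{m(t)},\quad Z^\gamma(t)=Z_{m(t)},\quad D^\gamma(t)=D_{m(t)},
\quad W^\gamma(t)=\sqrt\gamma\sum_{k<m(t)}e_k .
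\]
For deterministic starting times $t_\gamma\ge0$, let
$\widetilde W^\gamma(s)=W^\gamma(t_\gamma+s)-W^\gamma(t_\gamma)$. Put
$\bar b(x)=\sup_{k\ge x}\E b_k$, which decreases to $0$ by
Proposition~\ref{prop.theta}. The symbol $\Rightarrow$ denotes weak
convergence as $\gamma\searrow0$, in the Skorokhod topology on $[0,\infty)$ in
the case of processes.

\begin{theorem}\label{thm.main}
Suppose A1--A4 hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item For all sufficiently large starting times $t_\gamma$, namely whenever
\begin{equation}\label{eq.burn}
e^{-t_\gamma/2}+\bar b\big(m(t_\gamma)/2\big)=o(\sqrt\gamma),
\end{equation}
we have
$\big(U^\gamma(t_\gamma+\cdot),\widetilde W^\gamma\big)\Rightarrow(U,\varsigma W)$.
Here $W$ is a standard Wiener process,
\begin{equation}\label{eq.sde}
dU(s)=-U(s)\,ds+\frac{\sigma(\theta^*)}{\sqrt{2\tau}}\,dW(s),
\end{equation}
and $U(0)\sim\mathcal N(0,\varsigma^2/2)$ is independent of $W$.
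\item For any starting times $t_\gamma\to t\in[0,\infty]$, constant ones
included, the same holds with $Z^\gamma=U^\gamma-D^\gamma$ in place of
$U^\gamma$ and with $U(0)\sim\mathcal N\big(0,\varsigma^2(1-e^{-2t})/2\big)$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app.main}.

\begin{remark}
Condition \eqref{eq.burn} does not restrict the problem or the step sizes. For
each fixed $\gamma$, its left side decreases to $0$ as $t_\gamma$ increases, so
it is at most $\gamma$ from some starting time on. Thus part (i) is Theorem~1
of \citet{lian2025} under A4, with their ``some $t>0$'' allowed to depend on
$\gamma$ and with the driving noise measured from that time.
\end{remark}

\begin{remark}
Part (ii) also gives the fixed-time statement once the initial error and the
bias are assumed to be small. Suppose $\mu_0=\mu^*+x_0\sqrt\gamma$ and
$n^{-1/2}\sum_{k<n}b_k\to0$ in probability. By \eqref{eq.ZD},
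$D^\gamma(s)\to x_0e^{-s}$ locally uniformly in probability. Since $Z^\gamma$
does not involve $\mu_0$, part (ii) with $t_\gamma=0$ yields
$(U^\gamma,W^\gamma)\Rightarrow(U,\varsigma W)$ with $U(0)=x_0$. The same then
holds after any fixed shift.
\end{remark}

\subsection{Consistent variance estimator}

The variance estimator can be treated without the OU limit; see
Appendix~\ref{app.var}. The range of $n$ below contains the range
$n>-\frac1{2\gamma}\log\gamma$ of Theorem~2 of \citet{lian2025}.

\begin{theorem}\label{thm.var}
Suppose A1--A4 hold. If $\gamma\searrow0$ and $n\gamma\to\infty$, then
$v_n\to\varsigma^2$ in probability.
\end{theorem}

\begin{corollary}\label{cor.ci}
Suppose A1--A4 hold and $\sigma(\theta^*)>0$. If $n=m(t_\gamma)$ and $t_\gamma$
satisfies \eqref{eq.burn}, then
\[
\frac{\mu_n-\mu^*}{\sqrt{\gamma v_n/2}}\Rightarrow\mathcal N(0,1).
\]
\end{corollary}
\begin{proof}
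The ratio is $U^\gamma(t_\gamma)/\sqrt{v_n/2}$, and \eqref{eq.burn} forces
$n\gamma\to\infty$. Apply Theorems~\ref{thm.main}(i) and~\ref{thm.var} and
Slutsky's theorem.
\end{proof}

\section{Comparative Analysis}\label{sec.compr}

\subsection{Comparison on the statements}

Theorem~1 of \citet{lian2025} has a fixed starting time and assumes only
A1--A3. Neither feature can be kept.

\begin{proposition}\label{prop.counter}
\begin{enumerate}[label={\rm(\roman*)}]
\item Suppose A1--A3 hold and $\mu_0\ne\mu^*$. For every fixed $t\ge0$,
$|U^\gamma(t)|\to\infty$ in probability as $\gamma\searrow0$.
\item There is an instance satisfying A1--A3, with $\mu_0=\mu^*$ and
$\varsigma>0$, in which $\widetilde W^\gamma$ does not converge to
$\varsigma W$ for any choice of $t_\gamma$.
\end{enumerate}
\end{proposition}

A better initial estimate does not rescue a fixed starting time either. The
next result covers the perturbation exponents $\nu=1/5$ and $\nu=1/6$ used by
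\citet{lian2025}, and it shows that \eqref{eq.burn} is sharp. Both
propositions are proved in Appendix~\ref{app.sharp}.

\begin{proposition}\label{prop.poly}
Suppose A1--A4 hold with $a_k=A(k+1)^{-\eta}$, $c_k=C(k+1)^{-\nu}$, and
$\nu<1/4$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\big(U^\gamma(t_\gamma+\cdot),\widetilde W^\gamma\big)
\Rightarrow(U,\varsigma W)$ for some solution of \eqref{eq.sde}, then
\begin{equation}\label{eq.threshold}
m(t_\gamma)\,\gamma^{1/(4\nu)}\to\infty .
\end{equation}
This holds even if $\mu_0$ depends on $\gamma$.
\item Assume also that $\nu\le\eta/4$ and, if $\eta=1$, that
$\lambda A/p>2\nu$. Then \eqref{eq.threshold} implies \eqref{eq.burn}.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem.coverage}
For $\nu=1/6$ the OU limit thus needs $n\gg\gamma^{-3/2}$ iterations. The run
length $n=\lceil\gamma^{-1}\log(1/\gamma)\rceil$, which Corollary~1 of
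\citet{lian2025} permits, is too short for every $\nu<1/4$. Indeed
$\rho^n\le\gamma$, so \eqref{eq.ZD} and the bound \eqref{eq.b} below give
\[
D_n\ge-\sqrt\gamma\,|\mu_0-\mu^*|
+\tfrac{\lambda}{2}C^2(1-\gamma)\gamma^{-1/2}n^{-2\nu}\to\infty .
\]
Since $\E Z_n^2$ is bounded and $v_n\to\varsigma^2$, the coverage probability
of the CI tends to $0$.
\end{remark}

\begin{remark}
As an informal check, this bias is visible in Appendix~E.1 of
\citet{lian2025}. For $\mu(\theta)=\theta^2-2\theta+1.5$ they take
$\gamma=0.05$, $\tau=50$, and $c_n\approx0.1$. The ratio
$c_n^2/(\varsigma\sqrt{\gamma/2})$ is then about $0.25$, $2.53$, $2.19$, and
$0.96$ in their normal, gamma, Pareto, and lognormal cases. The means they
report for the normalized estimator are $0.25$, $2.38$, $2.18$, and $0.90$.
\end{remark}

\subsection{Comparison on the proofs}

The original proof starts from the almost sure convergence of SPSA, quoted
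from \citet{spall1992}. It bounds the second moment of $\mu_n-\mu^*$ through a
sequence of contraction maps, treats a discretization remainder, the bias, and
the noise in three further lemmas, and then argues by tightness. In our proof,
mean square convergence of the search follows from one inequality, and the
rest is a geometric sum and one use of the martingale invariance principle.
There is no separate argument for tightness, for the initial law, or for its
independence from the driving noise.

The counterexamples trace back to three steps of the original argument. First,
Lemma~1 of \citet{lian2025} concerns $k\to\infty$ with $\gamma$ fixed, but it
is applied at $k=m(t)$. Second, their Lemma~4 asserts that $\E\xi_k^2\to0$
implies $\sqrt\gamma\sum_{m(t)\le k<m(t+s)}\xi_k\to0$, which fails for
$\xi_k=(k+1)^{-1/3}$. Third, their Lemma~7 applies the CLT to variables that
need not be identically distributed, without a Lindeberg condition. The late
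start \eqref{eq.burn} removes the need for the first two steps, and A4
supplies the condition missing from the third.

\section{Conclusion}\label{sec.concl}

The error of the smoothed performance estimator is a damped martingale plus an
explicit bias. On an exponential clock the martingale converges to a Brownian
motion, which gives the OU limit, and the bias determines how late one must
start. Two questions remain: (i) whether the run length can be chosen from the
data, and (ii) how far an online estimate of $b_k$ can shorten it.

\appendix

\section{Auxiliary Lemma}

Besides the continuous mapping theorem, we use the textbook invariance
principle for martingale differences. It goes back to \citet{brown1971}; the
form below is contained in Theorem~VIII.3.33 of \citet{jacod2003}.

\begin{lemma}\label{lem.fclt}
For each $\gamma$, let $\xi_k^\gamma$ be square integrable and
$\F_{k+1}$-measurable with $\E_k\xi_k^\gamma=0$. Let $\kappa^\gamma$ be a
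deterministic, non-decreasing, right-continuous, integer-valued function on
$[0,\infty)$ with $\kappa^\gamma(0)=0$. Let $Q$ be continuous and
non-decreasing with $Q(0)=0$. Suppose that for all $r,\varepsilon>0$, as
$\gamma\searrow0$,
\[
\sum_{k<\kappa^\gamma(r)}\E_k\big[(\xi_k^\gamma)^2\big]
\stackrel{\prob}{\longrightarrow}Q(r),\qquad
\sum_{k<\kappa^\gamma(r)}
\E\big[(\xi_k^\gamma)^2;\,|\xi_k^\gamma|>\varepsilon\big]\to0 .
\]
Then $\sum_{k<\kappa^\gamma(\cdot)}\xi_k^\gamma\Rightarrow B(Q(\cdot))$, where
$B$ is a standard Brownian motion.
\end{lemma}

\section{Proofs}

The letter $K$ denotes constants that do not depend on $\gamma$ or on the
iteration index.

\subsection{Proof of Proposition~\ref{prop.theta}}\label{app.theta}

Let $\psi_k=\theta_k-\theta^*$ and $q_k=\E\|\psi_k\|^2$. The outputs have
bounded second moments, so $\E\|g_k\|^2\le K/c_k^2$. By Taylor's formula,
$\E_kg_k=\big(u_k\ts\nabla\mu(\theta_k)+R_k\big)u_k$ with $|R_k|\le Lc_k/2$.
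Since $u_k$ is independent of $\theta_k$, $\E[u_ku_k\ts]=I/p$, and
$\psi_k\ts\nabla\mu(\theta_k)\ge\lambda\|\psi_k\|^2$,
\[
2\,\E[\psi_k\ts g_k]\ge\frac{2\lambda}{p}q_k-Lc_k\sqrt{q_k}
\ge\frac\lambda p q_k-Kc_k^2 .
\]
The projection is non-expansive, so $\|\psi_{k+1}\|\le\|\psi_k-a_kg_k\|$.
Squaring and taking expectations gives
\begin{equation}\label{eq.q}
q_{k+1}\le\Big(1-\frac{\lambda a_k}p\Big)q_k+d_k,\qquad
d_k=K\Big(a_kc_k^2+\frac{a_k^2}{c_k^2}\Big),
\end{equation}
and $\sum d_k<\infty$ by A3. Summing \eqref{eq.q} shows that
$\sum a_kq_k<\infty$, so $\liminf q_k=0$. It also shows that
$q_n\le q_k+\sum_{j\ge k}d_j$ for $n\ge k$. Hence $q_n\to0$.

The gap $\mu(\theta)-\mu^*$ lies between $\frac\lambda2\|\theta-\theta^*\|^2$
and $\frac L2\|\theta-\theta^*\|^2$. By the parallelogram law,
\begin{equation}\label{eq.b}
\tfrac\lambda2\big(\|\psi_k\|^2+c_k^2\big)\le b_k\le
\tfrac L2\big(\|\psi_k\|^2+c_k^2\big),
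\end{equation}
which gives the claims on $b_k$. Since $\theta_k^\pm\to\theta^*$ in
probability, \eqref{eq.be} and bounded convergence give
$\E|\E_ke_k^2-\varsigma^2|\to0$. Finally, $e_k^2$ is at most the average of
$2\tau$ squared centered outputs. The law of each is a mixture of the laws of
$\sigma^2(\theta)\epsilon_\theta^2$, so under A4 the family $\{e_k^2\}$ is
uniformly integrable. \qed

\subsection{Proof of Theorem~\ref{thm.main}}\label{app.main}

Write $n(s)=m(t_\gamma+s)$ for $-\infty\le s<\infty$, and $N=n(0)$.

\paragraph{Part (ii).}
Put $w_k=\sqrt\gamma\,\rho^{\,N-1-k}$. By \eqref{eq.ZD},
$\rho^{\,N-n}Z_n=\sum_{k<n}w_ke_k$. We run this martingale on the clock
$r=e^s$:
\[
X^\gamma(r)=\sum_{k<n(\log r)}w_ke_k,\qquad r\ge0 .
\]
Fix $r>0$ and let $n=n(\log r)$. We have $\rho^N\to e^{-t}$ and
$\rho^{\,N-n}\to\max(r,e^{-t})$. Therefore
$\bar w:=\sqrt\gamma\,\rho^{\,N-n}$, which bounds $w_k$ for $k<n$, tends to
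$0$, and
\[
\sum_{k<n}w_k^2=\frac{\rho^{\,2(N-n)}-\rho^{\,2N}}{2-\gamma}
\longrightarrow V(r):=\tfrac12\big(r^2-e^{-2t}\big)_+ .
\]
Let $\delta_k=\E|\E_ke_k^2-\varsigma^2|$. For every $J$ and every
$\varepsilon>0$,
\begin{align*}
\E\Big|\sum_{k<n}w_k^2\big(\E_ke_k^2-\varsigma^2\big)\Big|
&\le\bar w^2\sum_{k<J}\delta_k
+\Big(\sum_{k<n}w_k^2\Big)\sup_{k\ge J}\delta_k,\\
\sum_{k<n}\E\big[w_k^2e_k^2;\,|w_ke_k|>\varepsilon\big]
&\le\Big(\sum_{k<n}w_k^2\Big)
\sup_k\E\big[e_k^2;\,|e_k|>\varepsilon/\bar w\big].
\end{align*}
Let $\gamma\searrow0$ and then $J\to\infty$. By Proposition~\ref{prop.theta},
both left sides tend to $0$. Lemma~\ref{lem.fclt} with $Q=\varsigma^2V$ gives
$X^\gamma\Rightarrow\varsigma B(V(\cdot))$. Since
$\rho^{\,n(s)-N}\to e^{-s}$ locally uniformly in $s\ge0$,
\[
Z^\gamma(t_\gamma+s)=\rho^{\,n(s)-N}X^\gamma(e^s)\ \Rightarrow\
U(s):=\varsigma e^{-s}B\big(V(e^s)\big)
\]
as processes in $s\ge0$.

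The function $V(e^s)$ has derivative $e^{2s}$ for $s>0$. Hence
$W(s)=\int_0^se^{-x}\,dB(V(e^x))$ is a standard Wiener process, and the product
rule gives \eqref{eq.sde}. Moreover, $W$ involves only the increments of $B$
after time $V(1)$, so it is independent of
$U(0)=\varsigma B(V(1))\sim\mathcal N\big(0,\varsigma^2(1-e^{-2t})/2\big)$.

For the joint convergence, sum $Z_{k+1}=Z_k-\gamma Z_k+\sqrt\gamma\,e_k$ to get
\begin{equation}\label{eq.sum}
\widetilde W^\gamma(s)=Z_{n(s)}-Z_N+\gamma\sum_{N\le k<n(s)}Z_k .
\end{equation}
The last term differs from $\int_0^sZ^\gamma(t_\gamma+x)\,dx$ by at most
$2\gamma\sup_{0\le x\le s}|Z^\gamma(t_\gamma+x)|$. By the continuous mapping
theorem, $\widetilde W^\gamma$ converges jointly with
$Z^\gamma(t_\gamma+\cdot)$ to $U(s)-U(0)+\int_0^sU(x)\,dx=\varsigma W(s)$.

\paragraph{Part (i).}
Condition \eqref{eq.burn} forces $t_\gamma\to\infty$. By part (ii), it suffices
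to show that $D^\gamma(t_\gamma+\cdot)$ vanishes on each interval $[0,T]$. The
recursion $D_{k+1}=\rho D_k+\sqrt\gamma\,b_k$ gives
\[
\sup_{0\le s\le T}|D^\gamma(t_\gamma+s)|
\le|D_N|+\sqrt\gamma\sum_{N\le k<n(T)}b_k .
\]
The sum has at most $(T+1)/\gamma$ terms. Splitting the sum that defines $D_N$
at $k=N/2$, we obtain
\[
\sqrt\gamma\;\E\sup_{0\le s\le T}|D^\gamma(t_\gamma+s)|
\le\rho^N|\mu_0-\mu^*|+\rho^{\lfloor N/2\rfloor}\,\bar b(0)
+(T+2)\,\bar b(N/2).
\]
Since $\rho^{\lfloor N/2\rfloor}\le Ke^{-t_\gamma/2}$, the right side is
$o(\sqrt\gamma)$ by \eqref{eq.burn}. \qed

\subsection{Proof of Theorem~\ref{thm.var}}\label{app.var}

We have $v_n=\frac1n\sum_{k<n}(e_k+h_k)^2$, where
$h_k=b_k-\sqrt\gamma\,Z_k-\sqrt\gamma\,D_k$. By orthogonality,
$\E Z_k^2\le K\gamma\sum_{j\ge0}\rho^{2j}\le K$. Also $\sqrt\gamma\,D_k$ is a
convex combination of $\mu_0-\mu^*,b_0,\dots,b_{k-1}$, so
\[
\gamma D_k^2\le\rho^k(\mu_0-\mu^*)^2+\gamma\sum_{j<k}\rho^{\,k-1-j}b_j^2 .
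\]
Averaging over $k<n$ and using Proposition~\ref{prop.theta},
\[
\frac1n\sum_{k<n}\E h_k^2
\le K\Big(\gamma+\frac1{n\gamma}+\frac1n\sum_{k<n}\E b_k^2\Big)\to0 .
\]
Next, split $e_k^2$ according to whether $|e_k|\le H$. The truncated parts,
conditionally centered, are orthogonal. Hence
\[
\E\Big|\frac1n\sum_{k<n}\big(e_k^2-\E_ke_k^2\big)\Big|
\le\frac{H^2}{\sqrt n}+2\sup_k\E\big[e_k^2;\,|e_k|>H\big].
\]
Letting $n\to\infty$ and then $H\to\infty$, Proposition~\ref{prop.theta} gives
$\frac1n\sum_{k<n}e_k^2\to\varsigma^2$ in $L^1$. The triangle inequality in
$\mathbb R^n$ now shows that $\sqrt{v_n}\to\varsigma$ in probability. \qed

\subsection{Proofs of Propositions~\ref{prop.counter} and~\ref{prop.poly}}
\label{app.sharp}

\begin{proof}[Proof of Proposition~\ref{prop.counter}]
(i) The bound $\E Z_n^2\le K$ does not use A4. By \eqref{eq.ZD} and
$\E b_k\to0$,
\[
\E\big|\sqrt\gamma\,U^\gamma(t)-\rho^{\,m(t)}(\mu_0-\mu^*)\big|
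\le K\sqrt\gamma+\gamma\sum_{k<m(t)}\E b_k\to0 .
\]
Thus $\sqrt\gamma\,U^\gamma(t)\to e^{-t}(\mu_0-\mu^*)\ne0$ in probability.

(ii) Take $p=\tau=1$, $\Theta=[-1,1]$, $\mu(\theta)=\theta^2$,
$\sigma\equiv1$, $\theta_0=\mu_0=0$, $a_k=1/(k+1)$, and
$c_k=\frac12(k+1)^{-1/6}$. Let $f(\theta)=\min(\theta^{12},1)$ for
$\theta\ne0$, and $f(0)=1$. Let $\epsilon_\theta$ equal each of
$\pm f(\theta)^{-1/2}$ with probability $f(\theta)/2$, and $0$ otherwise. Then
A1--A3 hold. If $\theta_k=0$ and both noises of iteration $k$ vanish, then
$g_k=0$ by symmetry, so $\theta_{k+1}=0$. Hence the noise vanishes in every
iteration with probability
\[
\prod_{k\ge0}\big(1-f(c_k)\big)^2\ge1-2^{-11}\sum_{k\ge0}(k+1)^{-2}>0.999 .
\]
On this event $W^\gamma\equiv0$. So
$\prob(\widetilde W^\gamma(1)=0)>0.999$ for every $\gamma$ and $t_\gamma$,
whereas $\prob(\varsigma W(1)=0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.poly}]
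(i) Use the notation of Appendix~\ref{app.main}. Summing the recursion of $U_k$
as in \eqref{eq.sum} gives
\[
\sqrt\gamma\sum_{N\le k<n(1)}b_k
=U_{n(1)}-U_N+\gamma\sum_{N\le k<n(1)}U_k-\widetilde W^\gamma(1).
\]
The right side converges weakly to
$U(1)-U(0)+\int_0^1U(x)\,dx-\varsigma W(1)=0$. By \eqref{eq.b}, the left side
is at least $\frac\lambda2C^2\sqrt\gamma\,(n(1)-N)\,n(1)^{-2\nu}$, and
$n(1)-N\sim1/\gamma$. Hence $n(1)\gamma^{1/(4\nu)}\to\infty$. Since $\nu<1/4$,
we have $(n(1)-N)\gamma^{1/(4\nu)}\to0$, and \eqref{eq.threshold} follows.

(ii) Because $\nu\le\eta/4$, we have $d_k\le Ka_k(k+1)^{-2\nu}$ in
\eqref{eq.q}. By A3, $0<\eta\le1$. The hypothesis therefore gives $\ell>0$ and
$k_0$ such that
\[
\ell a_k+\frac{2\nu}{k+1}\le\frac{\lambda a_k}p\le1,\qquad k\ge k_0 .
\]
Choose $H\ge K/\ell$ so large that $q_k\le H(k+1)^{-2\nu}$ at $k=k_0$. If this
bound holds at some $k\ge k_0$, then \eqref{eq.q} gives
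\[
q_{k+1}\le H(k+1)^{-2\nu}\Big(1-\frac{2\nu}{k+1}\Big)\le H(k+2)^{-2\nu}.
\]
So it holds for all $k\ge k_0$, and $\bar b(x)=O(x^{-2\nu})$ by \eqref{eq.b}.
Under \eqref{eq.threshold} this gives $\bar b(N/2)=o(\sqrt\gamma)$. Also
$t_\gamma\ge\gamma^{1-1/(4\nu)}$ for small $\gamma$, so
$e^{-t_\gamma/2}=o(\sqrt\gamma)$.
\end{proof}

\end{document}
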